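# A Short Proof of Detection for Accelerated Tensor PCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hastings recently showed that spectral algorithms for tensor PCA can detect a spike with half the number of bosons that the matrix Chernoff bound calls for, which quadratically reduces both the classical and the quantum runtime. We give a shorter proof, for the same algorithms and the same number of bosons. The hardest step of the original argument is a fourth moment estimate by Wick's theorem. We replace it by multiplying the noise by a random phase and factoring a polynomial in one variable. A single operator inequality then gives all the spectral information that is needed. As in the original, the result is unconditional relative to the Chernoff bound, and it carries over to any better eigenvalue bound that has the corresponding density of states. The same lemmas give a short proof of the twelfth-power speedup of the multi-step quantum algorithm.

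---

The spectral algorithms of Refs. [1,2] decide whether a Gaussian tensor contains a rank-one "spike" by using the tensor as the interaction in a Hamiltonian on $n$ bosons. Once $n$ passes a value $n_{eq}$, the energy of the spike exceeds a bound on the spectrum of the noise, and the largest eigenvalue answers the question. This takes time roughly $N^{n_{eq}}$ classically and $N^{n_{eq}/4}$ quantumly, where $N$ is the range of each tensor index.

In Ref. [3], Hastings showed that one can stop at $n\approx n_{eq}/2$. The bound then allows the noise to have many eigenvalues as large as the energy of the spike, but they make up at most a fraction of about $N^{-n/2}$ of the spectrum. One forms an input state from a tensor power of the data and measures its weight on these eigenvalues. With no spike, the state has no preference for them. With a spike, the state contains an "ideal" component, of weight about $N^{-n/2}$, which lies almost entirely among them. Slightly above $n_{eq}/2$ the two cases separate.

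The difficulty is that the rest of the input state is far larger than the ideal component, and might cancel it after projection. In Ref. [2] this was handled by perturbing the input and using anti-concentration for polynomials in many Gaussian variables. Schmidhuber, O'Donnell, Kothari and Babbush [4] instead made the noise in the input independent of that in the Hamiltonian and applied a second moment method. Ref. [3] takes this second route. It bounds the Wick contractions among four copies of the input state, and it uses separate moment calculations for the ideal state, the unspiked case and the multi-step algorithm.

We keep the independence trick but make no attempt to show that the unwanted terms are small. The noise in the input is complex, so multiplying it by a phase $z$ does not change its distribution. The amplitude of interest is a polynomial in $z$, and its constant term is the contribution of the ideal component. At most points of the unit circle, a polynomial is not much smaller than its constant term, *whatever its other coefficients are*. This fact is classical, and follows from the factorization that underlies Jensen's formula. Our contribution is to apply it to the phase of the noise.

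In Section I we define the problem and prove the spectral bounds. In Section II we describe the algorithms and treat the unspiked case. Sections III and IV treat the spiked case and complete the proof. Section V, which is not needed for the main theorem, covers the multi-step algorithm. Section VI discusses sharper eigenvalue bounds. The algorithms of Ref. [3] are stated for tensors of order four, and we work at that order throughout.

The main result is Theorem 1: the classical, unamplified quantum and amplified quantum algorithms of Ref. [3] all achieve detection with $(1/2+o(1))n_{eq}$ bosons.

## I. BACKGROUND

Fix any $v\in\mathbb R^N$ with $|v|=\sqrt N$. We are given

$$T_0=\lambda v^{\otimes4}+G,$$

and must decide whether $\lambda=0$ (unspiked) or $\lambda=\overline\lambda$ (spiked), for a known $\overline\lambda>0$. The noise $G$ is the symmetrization of a tensor $g$ with independent standard Gaussian entries. Symmetrization is an orthogonal projection, so $G$ is a standard Gaussian vector in the space of real symmetric tensors, and it is independent of $g-G$.

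Let $S_n$ be the symmetric subspace of $(\mathbb C^N)^{\otimes n}$, with projector $\Pi_{\rm symm}$ and dimension $D$. On $S_n$, define

$$H(T)=\sum_{\mu,\nu,\kappa,\rho}T_{\mu\nu\kappa\rho}\,a^\dagger_\mu a^\dagger_\nu a_\kappa a_\rho ,$$

where the $a_\mu$ are bosonic annihilation operators. This is Hermitian when $T$ is real and symmetric. The ideal state $\Psi_{\rm ideal}=(v/\sqrt N)^{\otimes n}$ has all bosons in the mode $v$. It is therefore an eigenvector of $H(\overline\lambda v^{\otimes4})$, with eigenvalue $E_0=\overline\lambda N^2n(n-1)$.

We compare $E_0$ with a bound $E_{max}=f(N)\,n^{3/2}$ on the eigenvalues of $H(G)$. The bound of Ref. [2] has $f=N\sqrt{2\log N}$, up to a factor $1+o(1)$ which will not matter. The two energies cross at $n_{eq}=(f/\overline\lambda N^2)^2$, in the sense that

$$\frac{E_0}{E_{max}}=\Big(1-\frac1n\Big)\sqrt{\frac n{n_{eq}}}.\tag{1}$$

We take $N\to\infty$ with

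$$n_{eq}\to\infty,\qquad \overline\lambda N n_{eq}\to\infty,\qquad n_{eq}=N^{o(1)},\qquad \overline\lambda=N^{-1+o(1)},\tag{2}$$

and $n$ is always of order $n_{eq}$. This includes the limit of fixed $\overline\lambda N$ used in Ref. [3], where the bound above gives $n_{eq}=2\log N/(\overline\lambda N)^2$. It also allows $n$ to grow arbitrarily slowly with $N$. "With high probability" means with probability $1-o(1)$.

We say that $f$ obeys the *density of states bound* if, for each fixed $x\in(0,1]$,

$$\mathbb E\big[\text{fraction of eigenvalues of }H(G)\text{ that are}\ \ge xE_{max}\big]\le N^{-(x^2-o(1))n}.\tag{3}$$

This is the hypothesis under which Ref. [3] states its result. The following inequality will be used twice: first to verify (3), and later to analyze the ideal state.

**Lemma 1.** *$\mathbb E[H(G)^2]\le\sigma^2I$, where $\sigma=n(N+n)$.*

*Proof.* Since $H$ is linear in the tensor, and $g-G$ has mean zero and is independent of $G$,

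$$\mathbb E[H(G)^2]\le\mathbb E[H(g)^\dagger H(g)]=\sum_{\mu,\nu,\kappa,\rho}a^\dagger_\rho a^\dagger_\kappa a_\nu a_\mu a^\dagger_\mu a^\dagger_\nu a_\kappa a_\rho .$$

On $r$ bosons, $\sum_\mu a^\dagger_\mu a_\mu=r$ and $\sum_\mu a_\mu a^\dagger_\mu=N+r$. Summing over $\mu,\nu,\kappa,\rho$ in that order gives $(N+n-1)(N+n-2)(n-1)n\le\sigma^2$. ∎

The next lemma is the usual tail bound for a matrix Gaussian series [5], applied as in Refs. [2,3]. For completeness we include the standard argument by integration by parts (compare Ref. [6]).

**Lemma 2.** *The density of states bound holds for $f=N\sqrt{2\log N}$.*

*Proof.* Write $H=H(G)=\sum_b\xi_bB_b$, with the $\xi_b$ independent standard Gaussians and the $B_b$ Hermitian. By Lemma 1, $\sum_bB_b^2\le\sigma^2I$. Let $Z(\tau)=\mathbb E\,{\rm tr}\,e^{\tau H}$ for $\tau\ge0$. Gaussian integration by parts gives

$$Z'(\tau)=\tau\sum_b\int_0^1\mathbb E\,{\rm tr}\big(B_be^{s\tau H}B_be^{(1-s)\tau H}\big)\,ds\le\tau\sum_b\mathbb E\,{\rm tr}\big(B_b^2e^{\tau H}\big)\le\tau\sigma^2Z(\tau).$$

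For the first inequality, write the trace in an eigenbasis of $H$ and use $e^{st+(1-s)t'}\le se^t+(1-s)e^{t'}$. Hence $Z(\tau)\le De^{\tau^2\sigma^2/2}$. The expected fraction of eigenvalues $\ge E$ is at most $e^{-\tau E}Z(\tau)/D$, and at $\tau=E/\sigma^2$ this is at most $e^{-E^2/2\sigma^2}$. Setting $E=xE_{max}$ gives (3). ∎

## II. THE ALGORITHMS

The algorithms begin by splitting the data into two independent tensors [4], one of which receives additional imaginary noise [3]. Let $\zeta=1/\log N$, draw fresh copies $G',G''$ of the noise, and set

$$T^+=\frac{T_0+\zeta G'}{\sqrt{1+\zeta^2}},\qquad T^-=\frac{\zeta T_0-G'}{\sqrt{1+\zeta^2}}+iG''.$$

A rotation of the pair $(G,G')$ preserves its distribution. So

$$T^\pm=\lambda^\pm v^{\otimes4}+G^\pm,\qquad\lambda^\pm=\lambda(1+\zeta^{\pm2})^{-1/2},$$

where $G^+$, ${\rm Re}\,G^-$ and ${\rm Im}\,G^-$ are independent copies of $G$. In particular, the distribution of $G^-$ is invariant under all unitaries on $S_4$. For $n=4m$, the chosen input state is

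$$\Psi_{\rm input}=\big(T^-/|T^-|\big)^{\otimes m}.$$

Fix $0<\eta<1/20$, and let $E_+=E_0/\sqrt{1+\zeta^2}$. The approximate projector is

$$\tilde\Pi=h\big(H(T^+)\big)\,\Pi_{\rm symm},$$

where $h$ is any deterministic function with values in $[0,1]$ such that

$$h(E)\ge1-N^{-n}\ \text{ for }E\ge(1-\eta)E_+,\qquad h(E)\le N^{-n}\ \text{ for }E\le(1-2\eta)E_+ .$$

The sharper cutoff used in Ref. [3] is one such function. The success probability and the threshold to which it is compared are

$$R=|\tilde\Pi\Psi_{\rm input}|^2,\qquad P_>=N^{-(1/2+\eta)n}.$$

We use the same standard subroutines as Refs. [2,3]. With high probability $\|H(T^+)\|\le N^{O(1)}$, and on this range $h$ can be a polynomial of degree $N^{O(1)}$. So $R$ can be computed classically in time $N^{n+O(1)}$ by sparse matrix-vector multiplication. Quantum circuits of size $N^{O(1)}$ prepare $\Psi_{\rm input}$ and apply $\tilde\Pi$, using phase estimation or Ref. [7]. Here the *successful branch* of a circuit is the one in which all ancillas are zero. Precision $N^{-10n}$ has polynomial cost, so we treat these operations as exact.

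We also recall amplitude amplification [8]. Suppose the successful branch of a circuit has norm $\alpha=\sin\theta$, with $0\le\theta\le\pi/2$. For odd $\ell$, using $\ell$ calls to the circuit or its inverse, one can multiply that branch by $\sin(\ell\theta)/\sin\theta$.

Since $\alpha$ is unknown, we define a *test at scale $L$* as follows. For $\ell=1,3,9,\dots$, up to the first power of three that is at least $L$, run the amplified circuit $\lceil\log N\rceil$ times. The test passes if any run succeeds. It makes $O(L\log N)$ calls, and it passes with probability $O(L^2\alpha^2\log N)$ because $|\sin\ell\theta|\le\ell\alpha$. If $\alpha\ge1/L$, then some $\ell\theta$ lies in $[\pi/6,\pi/2]$, and the test passes with high probability.

The following are the detection steps of Algorithms 2–4 of Ref. [3].

> **Algorithm 1 (classical).** Compute $R$. Report a spike if and only if $R\ge P_>$.
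>
> **Algorithm 2 (quantum, unamplified).** Prepare $\Psi_{\rm input}$ and apply $\tilde\Pi$, in $\lceil\log N/P_>\rceil$ independent trials. Report a spike if and only if some trial succeeds.
>
> **Algorithm 3 (quantum, amplified).** Apply the test at scale $P_>^{-1/2}$ to the circuit for one such trial. Report a spike if and only if the test passes.

**Theorem 1.** *Take the limit (2), with $f=N\sqrt{2\log N}$ or with any other $f$ obeying the density of states bound. Let $n=(1/2+5\eta+o(1))n_{eq}$ be a multiple of four. Then each of Algorithms 1–3 is correct with high probability, in both the spiked and unspiked cases.*

*The same holds if $\eta\to0$ sufficiently slowly. In that case $n=(1/2+o(1))n_{eq}$, and the runtimes are respectively*

$$N^{(1/2+o(1))n_{eq}},\qquad N^{(1/4+o(1))n_{eq}},\qquad N^{(1/8+o(1))n_{eq}}.$$

We begin with the unspiked case.

**Lemma 3.** *Let $\lambda=0$, and let $F$ be an operator on $(\mathbb C^N)^{\otimes n}$ depending only on $T^+$. Then $\mathbb E|F\Psi_{\rm input}|^2\le\mathbb E\,{\rm tr}(F^\dagger F)/D$.*

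*Proof.* The vector $T^-/|T^-|$ is uniform on the unit sphere of $S_4$ and is independent of $F$. By Schur's lemma (see Ref. [9]), the average of $|\Psi_{\rm input}\rangle\langle\Psi_{\rm input}|$ is the maximally mixed state on the $m$-th symmetric power of $S_4$. That space contains $S_n$, so the average is at most $I/D$. ∎

Take $F=\tilde\Pi$. Then ${\rm tr}(F^\dagger F)/D$ is at most $N^{-2n}$ plus the fraction of eigenvalues of $H(G^+)$ above $(1-2\eta)E_+$. By (1), the squared ratio of this cutoff to $E_{max}$ tends to

$$(1-2\eta)^2(\tfrac12+5\eta)\ \ge\ \tfrac12+3\eta-20\eta^2\ >\ \tfrac12+2\eta .$$

So (3) shows that in the unspiked case, for large $N$,

$$\mathbb E[R]\le N^{-(1/2+2\eta)n}=N^{-\eta n}P_>.\tag{4}$$

## III. SURVIVAL OF THE IDEAL STATE

The ideal state is an exact eigenvector of the spike term, so Lemma 1 already bounds its spread in energy.

**Lemma 4.** *In the spiked case, $\mathbb E\,|\tilde\Pi\Psi_{\rm ideal}-\Psi_{\rm ideal}|=o(1)$.*

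*Proof.* For every real $E$ we have $0\le1-h(E)\le N^{-n}+|E-E_+|/(\eta E_+)$. Also $(H(T^+)-E_+)\Psi_{\rm ideal}=H(G^+)\Psi_{\rm ideal}$. Expanding in eigenvectors of $H(T^+)$ therefore gives

$$|\tilde\Pi\Psi_{\rm ideal}-\Psi_{\rm ideal}|\le N^{-n}+\frac{|H(G^+)\Psi_{\rm ideal}|}{\eta E_+}.$$

By Lemma 1 the last term has mean at most $\sigma/(\eta E_+)=(1+o(1))/(\eta\overline\lambda Nn)$, which is $o(1)$ by (2). ∎

## IV. SURVIVAL OF THE CHOSEN STATE

We pass from the ideal state to the actual input state using the following elementary fact.

**Lemma 5.** *Let $q$ be a complex polynomial of degree at most $m$, let $z$ be uniform on the unit circle, and let $0<\delta<1$. Then $|q(z)|\ge\delta^m|q(0)|$ except with probability at most $m\delta/2$.*

*Proof.* We may assume $q(0)\ne0$ and write $q(z)=q(0)\prod_{j=1}^m(1-c_jz)$. If $|1-c_jz|<\delta$, then $c_j\neq0$ and $|\arg(c_jz)|<\arcsin\delta\le\pi\delta/2$. For each $j$ this has probability at most $\delta/2$. ∎

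**Lemma 6.** *In the spiked case, let $F$ be an operator depending only on $T^+$, such that $|\langle\Psi_{\rm ideal}|F|\Psi_{\rm ideal}\rangle|\ge1/2$ with high probability. Then with high probability $|F\Psi_{\rm input}|^2\ge N^{-(1/2+o(1))n}$.*

*Proof.* Consider the polynomial

$$q(z)=\big\langle\Psi_{\rm ideal}\big|\,F\,\big|(\lambda^-v^{\otimes4}+zG^-)^{\otimes m}\big\rangle,\qquad q(0)=(\lambda^-N^2)^m\langle\Psi_{\rm ideal}|F|\Psi_{\rm ideal}\rangle .$$

If $z$ is an independent uniform phase, then $(F,zG^-)$ has the same distribution as $(F,G^-)$. Hence $(q(0),q(z))$ has the same distribution as $(q(0),q(1))$. Applying Lemma 5 for each fixed $F$ and $G^-$, with $\delta=m^{-2}$, shows that $|q(1)|\ge m^{-2m}|q(0)|$ except with probability at most $1/(2m)$.

It remains to normalize. The quantity $|G^-|^2$ is a sum of $2\binom{N+3}4\sim N^4/12$ squares of independent standard Gaussians, and $|\lambda^-v^{\otimes4}|=o(N^2)$. So with high probability $|T^-|\le N^2$, and

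$$|F\Psi_{\rm input}|\ge\frac{|q(1)|}{|T^-|^m}\ge\frac12\Big(\frac{\lambda^-}{m^2}\Big)^m=N^{-(1+o(1))n/4},$$

where we used $\lambda^-=N^{-1+o(1)}$ and $m=N^{o(1)}$. ∎

*Proof of Theorem 1.* In the spiked case, Lemma 4 and Markov's inequality allow us to take $F=\tilde\Pi$ in Lemma 6. Thus $R\ge P_>$ with high probability, and on this event each algorithm reports a spike with high probability.

In the unspiked case, given $T^\pm$, each algorithm reports a spike with probability $O(R\log N/P_>)$. By (4), the average of this is $O(N^{-\eta n}\log N)=o(1)$.

The error probability tends to zero for each fixed $\eta$, so by a diagonal argument it also does when $\eta\to0$ slowly enough. The runtimes are $N^n$, $P_>^{-1}$ and $P_>^{-1/2}$, each multiplied by $N^{O(1)}$. ∎

Remark: this argument gives a lower bound on $R$ but does not show that $R$ concentrates. It gives up a factor $m^{4m}=N^{o(n)}$, which the $\tilde O$ notation of Ref. [3] also ignores.

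## V. MULTI-STEP VERSION

Ref. [3] obtains a further quantum speedup by preparing the two halves of the system separately, projecting and amplifying each, and doing this recursively. We stated Lemmas 3 and 6 for a general operator $F$ so that they would apply here. We fix the amount of amplification in advance, which removes the need to control fluctuations of the intermediate success probabilities.

Let $y=1/2+2\eta$ and fix $k$ with $2^{-k}\le\eta$. Take $n$ as in Theorem 1 and divisible by $2^{k+2}$. Write $\Psi_j$ and $\tilde\Pi_j$ for the input state and approximate projector on $n/2^j$ bosons. Let $L_j$ be the largest odd integer that is at most $N^{yn/4^{j+1}}$.

The circuit $A_k$ prepares $\Psi_k$. For $0\le j<k$, the circuit $C_j$ coherently runs two copies of $A_{j+1}$ and then applies $\tilde\Pi_j$, and it succeeds when all three parts do. The circuit $A_j$ is $C_j$ amplified with $\ell=L_j$.

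> **Algorithm 4 (quantum, multi-step).** For each $0\le j<k$, apply the test at scale $L_j$ to $C_j$. Report a spike if and only if some test passes.

**Theorem 2.** *Under the hypotheses of Theorem 1, Algorithm 4 is correct with high probability. If $\eta\to0$ sufficiently slowly, it remains correct and runs in time $N^{(1/12+o(1))n_{eq}}$.*

*Proof.* Define

$$F_k=I,\qquad F_j=\tilde\Pi_j(F_{j+1}\otimes F_{j+1}),\qquad R_j=|F_j\Psi_j|^2 .$$

Amplification only rescales the successful branch. So the successful branch of $C_j$ is a multiple of $F_j\Psi_j$, and we call its norm $\alpha_j=\sin\theta_j$. The gain $|\sin(L_j\theta_j)/\sin\theta_j|$ is at most $L_j$. If $L_j\alpha_j\le1$, then $L_j\theta_j\le\pi/2$ and the gain is at least $2L_j/\pi$.

Put $M_k=1$ and $M_j=L_jM_{j+1}^2$. By induction on decreasing $j$,

$$L_j^2\alpha_j^2\le M_j^2R_j,\qquad M_j^2=\Theta\big(N^{(1-2^{j-k})yn/4^j}\big).\tag{5}$$

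Moreover, if $L_i\alpha_i\le1$ for all $i$, the inequality in (5) is an equality up to a constant depending on $k$.

In the unspiked case, ${\rm tr}(F_j^\dagger F_j)\le{\rm tr}(\tilde\Pi_j^2)$ because $\|F_{j+1}\|\le1$. In the derivation of (4), both the boson number and the squared ratio of the cutoff to $E_{max}$ are now divided by $2^j$. Hence $\mathbb E[R_j]\le N^{-yn/4^j}$. By (5), test $j$ passes with probability $O(N^{-yn/2^{j+k}}\log N)=o(1)$.

In the spiked case, $F_0$ is a product of boundedly many contractions, and by Lemma 4 each moves the ideal state by $o(1)$ in mean. So $F_0$ does too, and Lemma 6 gives $R_0\ge N^{-(1/2+o(1))n}$ with high probability. Since $(1-2^{-k})y\ge1/2+\eta$, we then have $M_0^2R_0\to\infty$. If every $L_i\alpha_i$ were at most $1$, it would follow that $L_0^2\alpha_0^2=\Omega(M_0^2R_0)\to\infty$, a contradiction. So some $L_i\alpha_i$ exceeds $1$, and that test passes with high probability.

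The runtime is $N^{O(1)}\prod_jL_j\le N^{yn/3+O(1)}$. Letting $\eta\to0$ slowly, as before, gives the claim. ∎

## VI. HOW LARGE IS THE SPEEDUP?

The speedups above are measured against the spectral algorithm on $n_{eq}$ bosons, so their significance depends on the eigenvalue bound that defines $n_{eq}$. Ref. [3] makes this point in a note added. For the closely related Kikuchi matrices, Kothari and Xu [10] removed the factor $\sqrt{\log N}$ from the bound, and Ref. [11] refined their estimate. Li [12] obtained polynomial time algorithms at fixed $\overline\lambda N$ by a different method. We have used none of these results, and we claim no speedup over them. Theorems 1 and 2 apply to a sharper $f$ whenever (3) holds for it, but Ref. [3] gives reasons to doubt that (3) holds when $f$ is tight.

We have also considered only detection. Ref. [3] argues heuristically that the projected state allows recovery of $v$, and we do not prove that here.
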